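# LONG-RUN PERFORMANCE GUARANTEES FOR ELEVATOR CONTROL AT EVERY LOAD

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We study the Markov decision problem of controlling a unit-capacity elevator with $n$ floors so as to minimize the long-run average waiting time. For every joint distribution of start and destination floors and every load $\rho<1$, we construct a policy with average waiting time $O(n\log^{3/2}n/(1-\rho))$. This bound cannot be improved by more than a factor of order $\sqrt{\log n}$. The new idea is to pass the requests through a randomized buffer whose content stays independent of the last destination. For uniform and related traffic we determine the optimal waiting time up to a constant factor, simultaneously for all $n$ and $\rho$. The method extends to stacker cranes in higher dimensions. Moreover, we show that the nearest-neighbor policy can be unstable at arbitrarily small load.

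*Key words and phrases.* Markov Decision Problem, Elevator Control, Dial-a-Ride, Heavy Traffic, Performance Guarantees.

## 1. INTRODUCTION

Heinz, Rambau, and Tuchscherer [HRT] bound the gap between a policy and an unknown optimal policy by exploring a small part of a huge Markov decision problem. Their benchmark is an elevator that carries one request at a time. They need a discount factor of $0.8$ to obtain conclusive bounds, and they leave the treatment of long-term effects to further research.

In this paper we give performance guarantees for the same elevator, with unbounded queues and without discounting.

A heuristic calculation shows the difficulty. Even in balanced traffic, a batch of $m$ random requests has an imbalance of order $\sqrt m$ between upward and downward rides, which must be made up by empty moves. At load $\rho$, only a fraction $1-\rho$ of the time is available for such moves. Batching therefore suggests waiting times of order $(1-\rho)^{-2}$. To do better, a policy must hold some requests back, so that it finds one close to wherever it arrives next. But the place where it arrives depends on the request it has just chosen. We remove this feedback by a suitable randomization.

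### 1.1. Related Work.

Competitive analysis gives no guarantees for waiting times in dial-a-ride problems. Hauptmeier et al. [HKR00] instead bound the flow times of a batching policy under a deterministic restriction on the input.

The stochastic analysis of dynamic vehicle routing goes back to Bertsimas and van Ryzin [BvR91]. Unit-capacity pickup and delivery was studied by Swihart and Papastavrou [SP99] for uniform requests in the plane, and by Pavone et al. [PTF10] in three dimensions with identically distributed starts and destinations. Treleaven et al. [TPF12] found the stability condition for distinct distributions, and we use their notion of load. We know of no earlier waiting time bound of nearly optimal order for arbitrary joint distributions.

The closest results are those of Kanoria [Kan25, Kan26] on dynamic matching. There, a stock of $m$ points in $[0,1]^d$ serves a stream of demands and is refilled by a stream of supplies. Both streams are uniform and independent. The optimal mean distance has order $m^{-1/d}$ for $d\ge2$ [Kan25]. For $d=1$ it has order $(\log m)/m$, with the lower bound in [Kan25] and the upper bound in [Kan26]. That model has no travel times, and its next demand does not depend on the previous choice. Sections 3 and 4 deal with these two features.

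Section 5 needs a variant of the upper bound of [Kan26] in which the logarithm is capped by $\log n$. We include a proof, but claim no credit for the logarithmic rate. Hierarchical balancing rules already appear in [Sho91, Kan25]. Our logarithmic lower bound uses Kanoria's idea of treating time as the second coordinate of the matching problem of Ajtai et al. [AKT84].

### 1.2. Our contribution.

We prove the following for all $n\ge2$ and all loads $\rho<1$.

- For **every** traffic distribution, an explicit policy has average waiting time
$$O\!\left(\frac{n\log^{3/2}n}{1-\rho}\right)$$
with an absolute constant (Theorem 4.4).
- Its average flow time exceeds the optimum by a factor that is bounded independently of the load. The factor is $O(\log^{3/2}n)$ whenever the mean ride covers a fixed fraction of the building (Corollary 6.2).
- For regular traffic, which includes uniform traffic, the optimal average waiting time is
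$$\Theta\!\left(\frac{n}{1-\rho}\,\log\Big(1+\min\Big\{n,\frac1{1-\rho}\Big\}\Big)\right),$$
and an explicit policy attains this order (Theorems 5.2 and 6.5).

For a stacker crane in dimension $d\ge2$ we obtain the order $(1-\rho)^{-d}$ for every traffic distribution, and this exponent is optimal (Theorems 4.5 and 6.6). Finally, the nearest-neighbor policy, which performs best in the discounted comparison of average waiting times in [HRT], can have infinite average waiting time at load $O((\log n)/n)$ (Proposition 6.7).

### 1.3. Outline of the Paper.

Section 2 defines the model. Section 3 reduces elevator control to the management of a buffer. Section 4 contains the buffer rule for arbitrary traffic, and Section 5 refines it for regular traffic. Lower bounds and the resulting guarantees follow in Section 6.

## 2. FORMAL PROBLEM STATEMENT

The set of *floors* is $F=\{1,\dots,n\}^d$ with $n\ge2$ and the $\ell_1$-distance $|a-b|$. The elevator is the case $d=1$, and we keep its vocabulary for all $d$.

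At the end of each time slot, independently and with probability $\lambda>0$, a request $(a,b)$ with $a\ne b$ is released. It is drawn from a *traffic distribution* $p$ and joins the queue at floor $a$. In one slot the elevator can wait, move to an adjacent floor, load the first request of the queue at its floor if it is empty, or drop its load at the destination. A loaded elevator proceeds directly to the destination. Thus a request occupies it for $s(a,b):=|a-b|+2$ slots. The system starts empty.

A *policy* may use the past and may randomize. Let $N_t$ be the number of requests released before slot $t$ and not loaded by its end. The *average waiting time* of a policy $\pi$ and its optimum are
$$W(\pi):=\limsup_{T\to\infty}\frac1{\lambda T}\sum_{t\le T}\mathbb E N_t,\qquad W^*:=\inf_\pi W(\pi).$$
The *average flow time* is $W(\pi)+\mathbb E s(a,b)$.

Let $\mu$ and $\nu$ be the distributions of $a$ and $b$. Let $\operatorname{EMD}(\mu,\nu)$ be the least mean distance over all couplings of them. We put
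$$\bar s:=\mathbb E s(a,b)+\operatorname{EMD}(\mu,\nu),\qquad \rho:=\lambda\bar s,\qquad\delta:=1-\rho,$$
and call $\rho$ the *load*. Note that $\bar s\le2\,\mathbb Es(a,b)$ and $\bar s\le2dn$. We assume $\rho<1$, since otherwise $W^*=\infty$ (see Proposition 6.1).

By linear programming duality there is a $1$-Lipschitz function $\varphi$ with $\mathbb E\varphi(a)-\mathbb E\varphi(b)=\operatorname{EMD}(\mu,\nu)$. If $\mu=\nu$, we take $\varphi=0$. Define the *size* of a request and the *waste* of an empty move from $y$ to $x$ by
$$\sigma(a,b):=s(a,b)+\varphi(a)-\varphi(b),\qquad\omega(y,x):=|x-y|-\varphi(x)+\varphi(y).$$
Then $0\le\sigma\le2s$, $\mathbb E\sigma=\bar s$, and $0\le\omega(y,x)\le2|x-y|$. By telescoping, serving $(x_1,y_1),\dots,(x_J,y_J)$ in this order from floor $y_0$, without pauses or detours, takes time
$$\sum_{j=1}^J\big(\omega(y_{j-1},x_j)+\sigma(x_j,y_j)\big)+\varphi(y_J)-\varphi(y_0).\tag{1}$$

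**Problem 2.1.** Find a policy $\pi$, an upper bound on its long-run cost, and a lower bound on the optimal long-run cost, such that the ratio of the bounds is small at every load.

The sharpest answer will be given for the following class.

**Definition 2.2** (Regular traffic). Let $d=1$ and $\gamma>0$. The traffic is *$\gamma$-regular* if $p(a,b)$ is proportional to $w_aw_b$ for $a\neq b$, where $w$ is a probability vector with $\gamma/n\le w_a\le1/2$ for all $a$.

Uniform traffic is $1$-regular. A lobby of weight $1/2$ below equally weighted upper floors gives a $1/2$-regular mix of up, down, and interfloor traffic.

Logarithms are binary. The letters $c,C$ denote positive constants that may change from line to line. They depend only on $d$ and, for regular traffic, on $\gamma$.

## 3. BUFFER RULES AND BOUNDS

A policy may invent *fictitious* requests. It serves them by moving empty and by waiting in place of loading and dropping.

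In particular, it suffices to prove our upper bounds for $\rho\ge1/2$. If the load is smaller, add fictitious requests with distribution $p$ in slots without a release until the load is $1/2$, and treat all requests alike. The real requests are an independent thinning of the resulting stream, so they have the same average waiting time.

From here to the end of Section 5 we also admit *void* requests $(a,a)$. They have $s(a,a)=0$ and are served by reaching $a$.

**Definition 3.1** (Buffer rule). A *buffer* consists of one list of requests per floor. Its *weight* is the sum of $s(a,b)+\bar s$ over its requests. A *buffer rule* starts with a random buffer of fictitious requests and a random floor $y_0$. In step $j=1,2,\dots$, a fresh request with distribution $p$ is appended to the list of its start floor. The rule then removes the first request $(x_j,y_j)$ of some list and incurs the waste $\omega(y_{j-1},x_j)$. It may give up after any step.

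The rule is *$(m,M)$-good* if, with probability at least $1/2$, all of the following hold:

- it performs at least $M$ steps;
- the total waste of these $M$ steps is at most $m\bar s$;
- the weight is at most $m\bar s$ initially and after each of these steps.

No mixing or concentration property is required of the rule. Restarting it will be enough.

**Theorem 3.2.** *There is a constant $\kappa\ge4$ with the following property. Let $\rho\ge1/2$, $m\ge\max\{1,(n/\bar s)^d\}$, and $M\ge\kappa m/\delta$. Then every $(m,M)$-good rule yields a policy $\pi$ with*
$$W(\pi)\le C\,(m\bar s+n/\delta).$$

*Proof.* Put $B:=m\bar s$, so that $B\ge n$. The policy works in epochs. Each epoch runs an independent copy of the rule, conditioned on an initial weight of at most $B$. This conditioning preserves goodness. Every release triggers one step. The removed request is appended to an *agenda*, which the elevator serves in order.

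The epoch ends after the first step at which the rule gives up, completes $M$ steps, or has total waste or weight above $B$. The buffer, which holds at most $m$ requests, is then appended to the agenda list by list. The lists are taken along a path through their floors of length at most $Cnm^{1-1/d}\le CB$. Such a path exists for any $m$ points [Few55]. The order of each queue is respected throughout.

A single request has weight and waste at most $CB$. Hence the buffer always has total size at most $CB$. By the triangle inequality, emptying it as described causes waste at most $CB$. So the total waste of an epoch, including its first move, is at most $CB$.

Let $E(u,t)$ be the number of epochs meeting the slots $u+1,\dots,t$, and let $\Sigma(u,t)$ be the total size released in these slots. By (1), the entries appended in these slots take time at most $\Sigma(u,t)+C_0BE(u,t)$ for a constant $C_0\ge1$. Therefore the time $Y_t$ needed to finish the agenda after slot $t$ satisfies
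$$Y_t\le1+\max_{u<t}\Big(\Sigma(u,t)-(1-\tfrac\delta2)(t-u)\Big)+\max_{u<t}\Big(C_0BE(u,t)-\tfrac\delta2(t-u)\Big).\tag{2}$$

A random walk with step mean $-\delta/2$ and step variance $v$ has expected maximum at most $v/\delta$ [Kin62]. Here $v\le\lambda\mathbb E\sigma^2\le Cn$. Thus the first maximum has expectation at most $Cn/\delta$.

For the second maximum, let $D:=\lfloor M/(4\lambda)\rfloor\ge M\bar s/8$. Call an epoch *long* if it lasts more than $D$ slots. By Markov's inequality, $D$ slots contain $M$ or more releases with probability at most $1/4$. So the epochs, which are independent and identically distributed, are long with probability at least $1/4$.

Consequently, the number $E_j$ of epochs meeting the last $jD$ slots up to $t$ is stochastically at most $1+\Gamma_j$. Here $\Gamma_j$ is the number of trials needed for $j$ successes of probability $1/4$. Choose $\kappa:=128C_0$, so that $\delta D/2\ge8C_0B$. The second maximum in (2) is then at most $C_0B\max_{j\ge1}(E_j-8(j-1))$. Its expectation is at most
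$$C_0B\sum_{j\ge1}\mathbb E(\Gamma_j+9-8j)^+\le CB,$$
because the terms decay exponentially in $j$. Altogether $\mathbb EY_t\le C(B+n/\delta)$.

Let $t_i$ be the slot of the $i$-th release. By time $t_i+Y_{t_i}$, all but at most $m$ of the first $i$ requests have been served. Hence
$$N_t\le m+|\{i:t_i<t<t_i+Y_{t_i}\}|.$$
Moreover, $Y_u\le Y_{u-1}+CB$, and a release in slot $u$ is independent of $Y_{u-1}$. Summing over $t$ gives $W(\pi)\le m/\lambda+CB+\sup_u\mathbb EY_u$. Since $m/\lambda\le2B$, the claim follows. □

## 4. A BUFFER RULE FOR ARBITRARY TRAFFIC

### 4.1. Algorithm.

Fix an integer $m\ge1$ and a random vector $Z\in(0,1]^F$, to be chosen later. Given $Z$, let $H=(H_x)_{x\in F}$ have independent Poisson entries with means $m\mu_xZ_x$. Denote the unconditional distribution of $H$ by $\Pi$.

Let $G:=H+\mathbf e_a$, where $\mathbf e_a$ is the unit vector of an independent floor $a\sim\mu$. Define
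$$r_g(x):=\mathbb P[a=x\mid G=g]=\frac{\mu_x\Pi(g-\mathbf e_x)}{\sum_z\mu_z\Pi(g-\mathbf e_z)},\qquad\varepsilon:=\mathbb E\operatorname{EMD}(r_G,\mu).$$
So $r_g$ is the posterior distribution of the latest arrival for an observer who sees only the list lengths. Service rates of this form are familiar from reversible queueing networks [Kel79]. We combine them with a transport step.

**Algorithm 1** (Posterior rule)

1. Draw the initial list lengths from $\Pi$. Give each request at floor $x$ an independent destination from $p(\cdot\mid x)$. Draw $y_0\sim\nu$ independently.
2. In step $j$, let $g$ be the vector of list lengths after the arrival. Take an optimal coupling of $\nu$ and $r_g$, the monotone one if $d=1$.
3. Draw $x_j$ from this coupling, conditioned on its first coordinate being $y_{j-1}$. Remove the first request at floor $x_j$.

The chosen list is nonempty, since $r_g(x)>0$ implies $g_x\ge1$. The next lemma holds however strongly destinations depend on start floors.

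**Lemma 4.1.** *Let $H_j$ be the vector of list lengths after step $j$. Then $(H_j,y_j)$ has distribution $\Pi\otimes\nu$, and the buffer has the same distribution as initially. Moreover, $\mathbb E\,\omega(y_{j-1},x_j)\le\varepsilon$ for $j\geq1$.*

*Proof.* The rule inspects a destination only after removing its request. So, given everything it has seen and done, the uninspected destinations are independent with distributions $p(\cdot\mid x)$.

Suppose that $(H_{j-1},y_{j-1})\sim\Pi\otimes\nu$, as is true for $j=1$. Let $a_j$ be the new start floor and $G_j:=H_{j-1}+\mathbf e_{a_j}$. Then $y_{j-1}\sim\nu$ is independent of $G_j$. Hence, given $G_j$, the pair $(y_{j-1},x_j)$ follows the chosen coupling.

In particular, $(G_j,x_j)$ is distributed as $(G_j,a_j)$. Thus $(H_j,x_j)=(G_j-\mathbf e_{x_j},x_j)$ has distribution $\Pi\otimes\mu$. Revealing the destination gives $(H_j,y_j)\sim\Pi\otimes\nu$, which completes the induction. Finally,
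$$\mathbb E|x_j-y_{j-1}|=\mathbb E\operatorname{EMD}(\nu,r_G)\le\operatorname{EMD}(\nu,\mu)+\varepsilon,$$
while $\mathbb E\varphi(x_j)-\mathbb E\varphi(y_{j-1})=\operatorname{EMD}(\mu,\nu)$. □

**Corollary 4.2.** *There are constants $c_1,C_1$ such that the following holds for $\rho\ge1/2$. If*
$$m\ge\max\{C_1n/(\bar s\delta),\,(n/\bar s)^d\}\quad\text{and}\quad\varepsilon\le c_1\bar s\delta,$$
*then Algorithm 1 yields a policy with $W(\pi)\le Cm\bar s$.*

*Proof.* Let $M:=\lceil8\kappa m/\delta\rceil$. By Theorem 3.2 it suffices to show that the rule is $(8m,M)$-good. For small $c_1$, the expected waste of $M$ steps is at most $2m\bar s$. So the waste exceeds $8m\bar s$ with probability at most $1/4$.

Cut the $M$ steps into at most $C/\delta$ blocks of at most $m$ steps. The weight of one request has mean at most $2\bar s$ and second moment at most $Cn\bar s$. Since $Z\le1$, the buffer at the start of a block is stochastically dominated by a sample from $p$ of Poisson size with mean $m$.

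By Chebyshev's inequality, its weight exceeds $4m\bar s$ with probability at most $Cn/(m\bar s)\le C\delta/C_1$. The same bound holds for the weight arriving during the block. For large $C_1$, a union bound shows that the weight stays at most $8m\bar s$ with probability at least $3/4$. □

### 4.2. Hiding the Latest Arrival.

It remains to choose $Z$ so that the list lengths reveal little about the latest arrival. We add independent noise on all scales, as in the binary tree mechanism of differential privacy [DNPR10, CSS11].

Take a finite indexed family of sets $I\subseteq F$ that includes $F$. Give them weights $\theta_I>0$ with $\sum_{I\ni x}\theta_I\le1$ for all $x$. Let
$$Z:=\sum_I\theta_IU_I\mathbf 1_I,$$
where the $U_I$ are independent with density $\zeta(u)=30u^2(1-u)^2$ on $[0,1]$. The variable $(\zeta'/\zeta)(U_I)$ has mean $0$ and variance $40$.

**Lemma 4.3.** *If $f=\sum_Ic_I\mathbf 1_I$ satisfies $\sum_x\mu_xf(x)=0$, then*
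$$\mathbb E\Big|\sum_xr_G(x)f(x)\Big|\le\frac7m\Big(\sum_I\frac{c_I^2}{\theta_I^2}\Big)^{1/2}.$$

*Proof.* Let $h(g)$ be the sign of $\sum_xr_g(x)f(x)$, and let $h(g)=0$ where $r_g$ is undefined. The function $\Phi(z):=\mathbb E[h(H)\mid Z=z]$ is smooth and bounded by $1$ in absolute value. Differentiating the Poisson probabilities gives
$$\partial_x\Phi(z)=m\mu_x\,\mathbb E[h(H+\mathbf e_x)-h(H)\mid Z=z].$$
Multiply by $f(x)$ and sum over $x$. The terms with $h(H)$ cancel, so
$$\mathbb E\sum_xf(x)\,\partial_x\Phi(Z)=m\,\mathbb E[f(a)h(G)]=m\,\mathbb E\Big|\sum_xr_G(x)f(x)\Big|.$$
By the chain rule, the left side equals $\sum_I(c_I/\theta_I)\,\mathbb E[\partial\Phi(Z)/\partial U_I]$. Since $\zeta(0)=\zeta(1)=0$, integration by parts turns this into
$$-\mathbb E\Big[\Phi(Z)\sum_I\frac{c_I}{\theta_I}\,\frac{\zeta'}{\zeta}(U_I)\Big].$$
The summands are independent and centered. The Cauchy–Schwarz inequality and $\sqrt{40}<7$ finish the proof. □

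### 4.3. Bounds for Elevators and Cranes.

We can now prove our main result.

**Theorem 4.4.** *Let $d=1$. For every $n$, every traffic distribution, and every load $\rho<1$, there is a policy $\pi$ with*
$$W(\pi)\le C\,\frac{n\log^{3/2}n}{1-\rho}.$$

*Proof.* Assume $\rho\ge1/2$, and let $K:=\lceil\log n\rceil$. Use the dyadic intervals of $\{1,\dots,2^K\}$, intersected with $F$, with weights $\theta_I=1/(K+1)$.

For $i<n$, the function $\mathbf 1_{[1,i]}-\mu([1,i])\mathbf 1_F$ is a combination of at most $K+1$ of their indicators with coefficients in $[-1,1]$. Lemma 4.3 gives
$$\mathbb E\big|r_G([1,i])-\mu([1,i])\big|\le7(K+1)^{3/2}/m.\tag{3}$$
On the line, the sum of the left sides over $i<n$ equals $\varepsilon$. So Corollary 4.2 applies with $m=\lceil Cn\log^{3/2}n/(\bar s\delta)\rceil$ for large $C$. □

In higher dimensions no logarithm is lost.

**Theorem 4.5.** *Let $d\ge2$. For every $n$, every traffic distribution, and every load $\rho<1$, there is a policy $\pi$ with*
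$$W(\pi)\le C\,\bar s\,\Big(\frac n{\bar s\,(1-\rho)}\Big)^d.$$

*Proof.* Assume $\rho\ge1/2$. Choose $K$ with $2^K\le m^{1/d}<2^{K+1}$. For $\ell=0,\dots,K$, partition $(0,n]^d$ into $2^{d\ell}$ equal cubes, and give each the weight $2^{(\ell-K)/2}/4$.

Apply Lemma 4.3 to $\mathbf 1_I-\mu(I)\mathbf 1_F$ and sum over the cubes of a level $\ell\ge1$. This gives
$$\Delta_\ell:=\sum_I\mathbb E|r_G(I)-\mu(I)|\le C\,2^{d\ell+(K-\ell)/2}/m.$$
Couple $r_G$ and $\mu$ by matching as much mass as possible inside the smallest cubes, then inside their parents, and so on. As $d>3/2$, we obtain
$$\varepsilon\le Cn\Big(2^{-K}+\sum_{\ell=1}^K2^{-\ell}\Delta_\ell\Big)\le Cn\Big(2^{-K}+\frac{2^{(d-1)K}}m\Big)\le Cn\,m^{-1/d}.$$
So Corollary 4.2 applies with $m=\lceil(Cn/(\bar s\delta))^d\rceil$ for large $C$. □

## 5. AN IMPROVED RULE FOR REGULAR TRAFFIC

For regular traffic we use the posterior rule only on small scales. Large scales are balanced by the following process.

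### 5.1. Balancing the Large Scales.

Let $A$ be a large absolute constant, and let $K\ge K_0$, where $K_0$ is large in terms of $A$. Put $k:=2^K$ and $\theta:=K^{-1/2}\le1/2$. Let $m\ge2^{K+3\sqrt K}$ be a multiple of $k$.

Divide $[0,1)$ into $k$ equal *cells*, each initially holding $m/k$ items. Let $S_I$ be the number of items in a dyadic interval $I$ of length $|I|\ge1/k$. If $I$ is not a cell, denote its left and right halves by $I^-$ and $I^+$, and define $\xi_I$ by
$$S_{I^\pm}=S_I(1\pm\theta\xi_I)/2.$$
Let $\beta(\xi):=1/(1-\xi^2)$ and $\psi:=\beta'$. A state is *admissible* if $|\xi_I|<1$ and $\beta(\xi_I)\le3K$ for all such $I$. In an admissible state put
$$u_I:=\frac{A|I|\,\psi(\xi_I)}{\theta S_I},\qquad\eta_{[0,1)}:=0,\qquad\eta_{I^\pm}:=\eta_I\,\frac{1\pm\theta\xi_I}2\pm u_I.\tag{4}$$

Admissibility implies $|\psi(\xi_I)|\le18K^2$ and
$$S_I\ge m|I|(1-\theta)^K\ge m|I|\,2^{-2\sqrt K}\ge2^{\sqrt K}.$$
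Hence $|u_I|\le1/(8k)$, and (4) gives $|\eta_I|\le1/(2k)$. So there is a probability distribution that is uniform within cells and gives each dyadic interval the mass $|I|+\eta_I$. Let $R$ be its distribution function.

In one step, we remove an item from a cell drawn from this distribution and add an item to an independent uniform cell. The process stops on reaching a state that is not admissible. Let $\tau$ be the number of steps performed, and let $R_j$ be the function $R$ after $j$ steps.

**Lemma 5.1.** *If $M\le m^2$, then $\mathbb P[\tau<M]\le1/8$. Moreover, for each $z\in[0,1)$,*
$$\mathbb E\sum_{j<\tau\wedge M}|R_j(z)-z|\le CMK/m.$$

*Proof.* Fix an admissible state and an interval $I$ that is not a cell. We drop the index $I$, write $\Delta$ for the change in one step, and put $q:=|I|/(\theta S)^2$. Then
$$\Delta\xi=\frac V{\theta(S+\Delta S)},\qquad V:=\Delta(S_{I^+}-S_{I^-})-\theta\xi\,\Delta S.$$
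We have $|\Delta S|\le1$, $|V|\le2$, and $\mathbb P[V\ne0]\le3|I|$. By (4), $\mathbb EV=-2u$. Therefore, with constants independent of $A$,
$$|\mathbb E\Delta\xi+2A\psi q|\le Cq,\qquad\mathbb E(\Delta\xi)^2\le Cq,\qquad|\Delta\xi|\le K^{-3}.$$

Along the step, $1-\xi^2$ changes by a factor of at most $2$, and $\beta$ changes by at most $1$. Let $f:=\exp(\beta)$. Since $\beta''+\psi^2\le12\beta^4$ and $\beta^4\le16+\psi^2$, the value of $f''$ along the step is at most $C(1+\psi^2)f$, evaluated at its start. For large $A$, Taylor's formula gives
$$\mathbb E\Delta f\le qf\big(-2A\psi^2+C(1+\psi^2)\big)\le qf\,(C-\psi^2)\le q\,(C'-\psi^2/2).$$
The last inequality holds because $f\ge1$ and $f$ is bounded where $\psi^2\le2C$. Summing over $j<\tau\wedge M$, we get
$$\mathbb Ef\big(\xi_I(\tau\wedge M)\big)-f(0)+\tfrac12\,\mathbb E\sum_jq\psi^2\le C\,\mathbb E\sum_jq.\tag{5}$$

To bound the right side, note that $\frac12\big((1+x)^{-2}+(1-x)^{-2}\big)\le1+5x^2$ for $|x|\le1/2$. So in an admissible state, the average of $(m|I|/S_I)^2$ over all dyadic intervals of one length is at most $(1+5\theta^2)^K\le e^5$. The distribution of the stopped process is invariant under exchanging the two halves of any dyadic interval. Hence all intervals of one length contribute equally in expectation, and
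$$\mathbb E\sum_jq\le\frac{e^5MK}{m^2|I|}.\tag{6}$$

If $\tau<M$, then $f(\xi_I(\tau))>e^{3K}$ for one of fewer than $k$ intervals. By (5), (6), and Markov's inequality, this has probability at most $CKk^2e^{-3K}\le1/8$.

For the second claim, write $\|X\|^2:=\mathbb E\sum_{j<\tau\wedge M}X_j^2$. Since $u_I^2=A^2|I|q\psi^2$ and $f\ge f(0)$, Inequalities (5) and (6) give $\|u_I\|^2\le CMK/m^2$. By (4) we have $\|\eta_{I^\pm}\|\le\frac34\|\eta_I\|+\|u_I\|$. So a bound of the same form holds for every $\eta_I$, and hence for $D_I:=(\eta_{I^-}-\eta_{I^+})/2$. Furthermore,
$$R(z)-z=\sum_{I\ni z}D_I\,T_I(z),$$
where the sum runs over $K$ intervals and $T_I$ is the tent function of height $1$ on $I$.

Exchanging the halves of $I$ changes the sign of $D_I$ and fixes $D_J$ for all $J\supsetneq I$. Thus the $K$ summands are orthogonal, and $\|R(z)-z\|^2\le CMK^2/m^2$. The Cauchy–Schwarz inequality completes the proof. □

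### 5.2. The Combined Rule.

Put $L:=\log(1+\min\{n,1/\delta\})$.

**Theorem 5.2.** *For $\gamma$-regular traffic and every load $\rho<1$, there is a policy $\pi$ with $W(\pi)\le CnL/(1-\rho)$.*

*Proof.* Assume $\rho\ge1/2$. We have $\sum_aw_a^2\le1/2$ and $\lambda\le1/3$. So we can add void requests in free slots until the traffic distribution is $w\otimes w$. This preserves the load and at most doubles $\lambda$. It suffices to treat this instance, in which $\bar s\ge cn$ and $\varphi=0$.

*Labels.* Let $Q$ be the quantile function of $w$. Attach to a request $(a,b)$ a start label and a destination label, drawn uniformly from $Q^{-1}(a)$ and $Q^{-1}(b)$. These labels are independent and uniform on $[0,1)$.

The rule keeps the start labels of its buffer in a pool. In each step it picks a label $z$ from the pool and removes the first request at floor $Q(z)$. Only then does it read the destination label of that request, which becomes the *target* of the next step. Starting from a uniform target, each target is therefore uniform and independent of the past. The waste of a step is the number of *thresholds* $w_1+\dots+w_i$, $i<n$, that separate the picked label from the target.

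*Parameters.* Start with $m=\lceil C_3L/\delta\rceil$ for a large constant $C_3$. Let $K_1:=\max\{K_0,\lceil\log(n/\gamma)\rceil\}$. Take the largest integer $K\le K_1$ with $2^{K+3\sqrt K}\le m$, and round $m$ up to a multiple of $k=2^K$. Then $K_0\le K\le C(L+\log C_3)$.

We split each cell into intervals called *classes*.

- If $K=K_1$, a cell contains at most one threshold in its interior, and we split it there.
- Otherwise $m/k\le2^{C\sqrt K}$, and we split it into $m/k$ classes of length $1/m$.

*The rule.* The pool has one outer part and, for each cell, an inner part. The outer part follows Section 5.1, starting with fictitious labels that are uniform in their cells. Each inner part runs Algorithm 1 with parameter $m/k$ and the vector $Z$ of Theorem 4.4. Its floors are the classes of its cell. Its starts and destinations are independent, with probabilities proportional to the class lengths. Its initial labels are uniform in their classes. All fictitious requests have independent uniform destination labels.

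Given the target $y$, compute $y':=R^{-1}(y)$. In the cell of $y'$, pass the oldest outer label to the inner part as a new arrival. Perform one inner step, with the class of $y'$ as the previous destination, and pick any inner label of the class chosen. The start label of the newly arrived request joins the outer part. The rule gives up when the outer process stops.

*Waste.* A threshold $z$ separates $y$ from $y'$ with probability $|R(z)-z|$, which Lemma 5.1 controls.

Now condition on the cells of all outer additions and removals. The passed labels and the points $y'$ are then independent and uniform in their cells. So Lemma 4.1 and (3) apply to every inner step. Since the coupling is monotone, a given class boundary in the cell separates $y'$ from the picked label with probability at most $CK^{3/4}k/m$.

A step uses a given cell with probability at most $2/k$. Hence each class boundary contributes at most $CK/m$ per step. A threshold inside a class of length $1/m$ separates $y'$ from the picked label only if an endpoint of this class does, or if $y'$ lies in the class. The latter has probability at most $2/m$.

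Summing over the thresholds, the expected waste of the first $M\le m^2$ steps is at most $CnMK/m$.

*Goodness.* The number of requests in the buffer does not change, and it is at most $9m$ with probability at least $7/8$. In this case the weight stays at most $C_2m\bar s$ for a constant $C_2\ge1$.

Let $M:=\lceil\kappa C_2m/\delta\rceil$. For large $C_3$ we have $M\le m^2$, and the expected waste is at most $CnK/\delta\le C_2m\bar s/4$. The three failure probabilities sum to at most $1/8+1/8+1/4$. So the rule is $(C_2m,M)$-good, and Theorem 3.2 applies. □

## 6. LOWER BOUNDS AND PERFORMANCE GUARANTEES

### 6.1. Arbitrary Traffic.

The fluctuations of the released sizes give a first bound.

**Proposition 6.1.** *If $\rho<1$, then $W^*+\bar s\ge c\,\bar s^2/(n\delta)$. If $\rho\ge1$, then $W^*=\infty$.*

*Proof.* By (1), the requests loaded during $J$ consecutive slots have total size at most $J+Cn$. Let $X$ be the total size released in the $J$ slots before slot $t$. Then
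$$Cn\,(N_t+1)\ge(X-J)^+.$$
For $\rho\ge1$, the expectation of the right side is unbounded in $J$. This proves the second claim.

The first claim is trivial unless $\bar s/(n\delta)$ exceeds a large constant. In particular, we may assume $\rho\ge1/2$. The variable $X-\rho J$ is a sum of $J$ independent centered terms. They are bounded by $Cn$ and have variance $v\ge\lambda(1-\lambda)\bar s^2\ge\bar s/3$.

If $Jv\ge n^2$, the fourth moment of the sum is at most $C(Jv)^2$. Hölder's inequality then gives $\mathbb E(X-\rho J)^+\ge c_0\sqrt{Jv}$. Take $J=\lceil c_0^2v/(4\delta^2)\rceil$, which satisfies $Jv\ge n^2$ by our assumption. We get $\mathbb E(X-J)^+\ge c_0^2v/(4\delta)-1$. Hence $\mathbb EN_t+1\ge c\bar s/(n\delta)$ for $t>J$, and the claim follows from $1/\lambda\ge\bar s$. □

Together with Theorem 4.4 and $\bar s\le2\,\mathbb Es(a,b)$, this gives a guarantee for every instance.

**Corollary 6.2.** *For $d=1$ and at every load, the average flow time of the policy of Theorem 4.4 is at most $C(n/\bar s)^2\log^{3/2}n$ times the optimum.*

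For example, the up and down traffic of [HRT], extended to $n$ floors, has $\bar s\ge n/2$. There the factor is $O(\log^{3/2}n)$.

### 6.2. Matching Lower Bounds.

A request waits at least as long as the distance between its start floor and the position of the elevator at its release. For regular traffic, and for uniform traffic in any dimension, this gives
$$W^*\ge cn.\tag{7}$$
So additive errors of order $n$ can be absorbed below. In both cases $\mu=\nu$, so that waste equals distance.

**Lemma 6.3.** *Let $\mu=\nu$ and $W:=W(\pi)<\infty$. Number the requests loaded by slot $T$ in order of loading as $(x_j,y_j)$, with release slots $t_j$. Along a suitable sequence $T\to\infty$, the expected number of released requests not yet loaded is bounded, and*
$$\mathbb E\sum_j|x_{j+1}-y_j|\le\delta T+o(T),\qquad\mathbb E\sum_j|t_{j+1}-t_j|\le(2\lambda W+1)T+o(T).$$

*Proof.* Since $W<\infty$, there is a sequence along which $\mathbb EN_T$ is bounded. Along it, the loaded requests have expected total size $\rho T-o(T)$, and (1) gives the first inequality.

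Next, $|t_{j+1}-t_j|$ is at most the time between the two loadings plus the two waiting times. The times between loadings sum to at most $T$. The waiting times sum to at most $\sum_{t\le T}N_t$. □

Now consider regular traffic and a window of $J$ slots. Define a signed measure $\chi$ on the torus $(\mathbb R/\mathbb Z)^2$ as follows. Each request $(a,b)$ released in a slot $t$ of the window puts mass $+1$ at $(a/n,t/J)$ and mass $-1$ at $(b/n,t/J)$. Let $\|\chi\|_*$ be the maximum of $\int f\,d\chi$ over all $1$-Lipschitz functions $f$.

The next lemma is a lattice version of the lower bound in [AKT84]. Its proof follows the method of [AST19, BL21].

**Lemma 6.4.** *Let $\Lambda:=\gamma^2\lambda J$. If $k$ is an integer with $2\le k\le n$ and $k^2\le\Lambda$, then $\mathbb E\|\chi\|_*\ge c\sqrt{\Lambda\log k}$.*

*Proof.* Mark a request $(a,b)$ with probability $\gamma^2/(n^2p(a,b))\le1$. Since $p$ is symmetric, the contribution of the unmarked requests has mean zero given the marked ones. By Jensen's inequality we may discard it. Pairs with $a=b$ contribute nothing. So we may assume that each slot contains, with probability $\gamma^2\lambda$, a uniform pair from $F\times F$.

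Let $P\ge0$ be the Fejér kernel with Fourier coefficients $\hat P(z)=(1-|z_1|/k)^+(1-|z_2|/k)^+$. Let $g$ be a trigonometric polynomial with $-\Delta g=P-1$, where $\Delta$ is the Laplacian. Put $u:=g*\chi$.

We have $\mathbb E|\hat\chi(z)|^2=2\Lambda$ for $0<|z_1|<k$, and $\hat\chi(z)=0$ for $z_1=0$. Therefore
$$V:=\mathbb E\int|\nabla u|^2=\sum_{z_1\ne0}\frac{2\Lambda\hat P(z)^2}{4\pi^2|z|^2}\ge c\Lambda\log k.$$

The Fourier series also gives $|\nabla g|\le Ck$ and $\int|\nabla g|^2\le C\log k$. At most four frequencies of $g$ lie in one residue class modulo $(n,J)$. So the mean of $|\nabla g|^2$ over any translate of the $n\times J$ grid is at most $C\log k$ as well.

At each point, $\nabla u$ is thus a sum of independent centered vectors of norm at most $Ck$ and total variance at most $C\Lambda\log k$. It follows that
$$\mathbb E\int|\nabla u|^4\le C(\Lambda\log k)^2+Ck^2\Lambda\log k\le CV^2.$$

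We now use Lipschitz truncation [AF84]: for each $h>0$ there is a $Ch$-Lipschitz function $u_h$ that agrees with $u$ outside a set of measure at most $Ch^{-4}\int|\nabla u|^4$. The function $P*u_h$ is also $Ch$-Lipschitz. Applying Hölder's inequality on the exceptional set, we obtain
$$Ch\,\|\chi\|_*\ge\int(P*u_h)\,d\chi=\int\nabla u\cdot\nabla u_h\ge\int|\nabla u|^2-Ch^{-2}\int|\nabla u|^4.$$
Take expectations, and let $h$ be a large constant times $\sqrt V$. □

**Theorem 6.5.** *For $\gamma$-regular traffic and every load $\rho<1$,*
$$c\,\frac{nL}{1-\rho}\le W^*\le C\,\frac{nL}{1-\rho}.$$
*In particular, the policy of Theorem 5.2 is optimal up to a factor that depends only on $\gamma$.*

*Proof.* Only the lower bound remains. By (7), we may assume that $\delta$ is below a small constant. Then $c/n\le\lambda\le C/n$. Put
$$k:=\min\{n,\lfloor\delta^{-1/2}\rfloor\},\qquad J:=\lfloor c_2n\log k/\delta^2\rfloor,$$
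where $c_2$ is a small constant chosen below. Once $c_2$ is fixed, Lemma 6.4 applies for all sufficiently small $\delta$.

Consider a policy with $W<\infty$. Cut the slots $1,\dots,T$ into windows of length $J$ with an independent uniform offset. In each complete window choose a function attaining $\|\chi\|_*$, shifted to have absolute value at most $1$. Use the zero function in incomplete windows. This defines a function $f(x,t)$ of floor and slot.

The sum of $f(a,t)-f(b,t)$ over all released requests has expectation at least $(T/J-2)\,c\sqrt{\Lambda\log k}$. Along the sequence of Lemma 6.3, this sum equals
$$\sum_j\big(f(x_{j+1},t_{j+1})-f(y_j,t_j)\big)$$
up to an error of bounded expectation.

If $t_j$ and $t_{j+1}$ lie in one window, the $j$-th term is at most $|x_{j+1}-y_j|/n+|t_{j+1}-t_j|/J$. Otherwise it is at most $2$. The offset separates the two slots with probability at most $|t_{j+1}-t_j|/J$. Lemma 6.3 therefore yields
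$$c\sqrt{\Lambda\log k}\le\delta J/n+3(2\lambda W+1).$$

The left side is at least $c\sqrt{c_2}\,\log k/\delta$, whereas $\delta J/n\le c_2\log k/\delta$. For small $c_2$ we get $W\ge cn\log k/\delta-Cn$. Since $\log k\ge cL$, the claim follows with (7). □

A simpler argument shows that Theorem 4.5 is sharp.

**Theorem 6.6.** *Let $d\ge2$, let $p$ be uniform on pairs of distinct floors, and let $1-\rho\ge1/n$. Then $W^*=\Theta\big(n/(1-\rho)^d\big)$.*

*Proof.* Here $\bar s=\Theta(n)$, so the upper bound is Theorem 4.5. For the lower bound we may assume $\rho\ge1/2$ by (7). Then $\lambda\ge1/(4dn)$. Put $R:=16d\delta n\ge1$ and $J:=(n/(3R))^d/(8\lambda)$.

Call a request *isolated* if no other request released within $J$ slots of it starts within distance $R$ of its destination. A request fails to be isolated with probability at most $2J\lambda(3R/n)^d=1/4$. If the $j$-th loaded request is isolated, then $|x_{j+1}-y_j|>R$ or $|t_{j+1}-t_j|>J$. Lemma 6.3 gives
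$$\frac{3\lambda}4\le\frac\delta R+\frac{2\lambda W+1}J.$$
Since $\delta/R\le\lambda/4$, we obtain $W\ge J/4-Cn$. Now use $J\ge cn/\delta^d$ and (7). □

### 6.3. Comparison with the Nearest-Neighbor Policy.

The policy NN sends the empty elevator to a nearest floor with a waiting request. The following holds whether or not NN revises its choice on the way.

**Proposition 6.7.** *For arbitrarily large $n$ there are elevator instances with $\rho=O((\log n)/n)$ and $W(\mathrm{NN})=\infty$.*

*Proof.* Let $n=4D+2$ with $D$ large, and let $z:=n-2D$. In each slot, release each of the requests $(z,z+1)$ and $(n,n-1)$ with probability $\alpha:=3\ln n/D$. Release the request $(1,n)$ with probability $n^{-2}$. The load is $O((\log n)/n)$.

After serving $(1,n)$, the elevator is in $[z,n]$. From there, both $z$ and $n$ are strictly closer than floor $1$. So NN heads for floor $1$ only in a slot in which the queues at $z$ and $n$ are both empty. In that slot the elevator is at distance at least $D$ from one of these two floors. Hence that floor has had no release in the preceding $D$ slots.

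A given slot $t>D$ has this last property with probability at most $2(1-\alpha)^D\le2n^{-3}$. Thus the expected number of loadings at floor $1$ up to slot $T$ is at most $D+1+2Tn^{-3}$. The expected number of releases there is $Tn^{-2}$, so $\mathbb EN_T$ grows linearly. □

### 6.4. Limitations.

For arbitrary elevator traffic, a gap of order $\sqrt{\log n}$ remains between Theorem 4.4 and the worst-case lower bound from Theorem 6.5. The guarantee of Corollary 6.2 is weak when rides are much shorter than the building. Our policies control a single elevator, need $\lambda$ and $p$, and have large constants. We do not claim that they outperform NN on the eight-floor instances of [HRT].

## 7. CONCLUSION

We have given long-run performance guarantees for elevator control that hold at every stable load. Up to logarithmic factors, an elevator can always achieve the waiting time $n/(1-\rho)$ of a single queue whose jobs last one trip through the building. This holds although the elevator must make up for random imbalances on all floors at once. One logarithmic factor is unavoidable, and for regular traffic one suffices.

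The main tool is the posterior rule, which keeps the buffer independent of the last destination for every traffic distribution. It remains open whether one logarithm suffices for all traffic, and whether similar bounds hold for groups of elevators.
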